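# DYNAMIC PROGRAMMING WITH OSCILLATING TOTAL RETURN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We work in the model of Blackwell [2] and Strauch [17]. States and actions range over non-empty Borel sets $S$ and $A$. If action $a$ is used in state $s$, the next state $t$ is drawn from a regular conditional probability $q(\cdot\mid s,a)$, and we are paid $r(s,a,t)$, where $r$ is a real-valued Borel function. The amount collected on arrival at the $n$th state is

$$R_n=\sum_{m<n}r(s_m,a_m,s_{m+1}).$$

A *policy* chooses each action, possibly at random, as a Borel function of the history. It is *Markov* if $a_n=f_n(s_n)$ for Borel functions $f_n$. It is a *one-bit policy* if it keeps a digit $i_n\in\{0,1\}$, with $i_1=0$, and both $a_n$ and $i_{n+1}$ are Borel functions of $(n,s_n,i_n)$. Policies of these two kinds are non-random unless we say otherwise.

We put no condition of sign, boundedness or summability on $r$. The sequence $R_n$ may therefore oscillate, and we consider two definitions of the total return $\rho$.

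(a) *The lower case.* Here $\rho=\liminf R_n$.

(b) *The upper case.* Here $\rho=\limsup R_n$. With $r(s,a,t)=g(t)-g(s)$, this is the limsup gambling problem with utility $g$.

In either case, let $S_0$ be the set of states $s$ such that $E_s^\pi\rho^+<\infty$ for every policy $\pi$. For $s\in S_0$ put

$$I(\pi)(s)=E^\pi_s\rho,\qquad v^*(s)=\sup_\pi I(\pi)(s),\qquad b(s)=\lim_{K\to\infty}\sup_\pi E_s^\pi(\rho-K)^+ .$$

The number $b(s)$ is finite. It is zero exactly when $\rho^+$ is uniformly integrable over the policies starting at $s$. Given a probability $p$ on $S$, a policy is *$(p,\epsilon)$-optimal* if its return is at least $v^*-\epsilon$ at $p$-almost every state.

Strauch's main theorem ([17], Theorem 8.1) provides a $(p,\epsilon)$-optimal policy which is Markov if $r\le0$, semi-Markov in the positive bounded case, and stationary in the discounted case. Ornstein [15] and Frid [9] obtained stationary policies in the positive case. For returns of both signs, the theory has been developed under the general convergence condition

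$$E^\pi_s\sum_n r^+(s_n,a_n,s_{n+1})<\infty\quad\text{for all }\pi. \tag{1.1}$$

Under (1.1), Markov policies suffice by the work of van Hee [10] and Feinberg [7]; see also Schäl and Sudderth [16] and the survey [8]. Versions with absolutely measurable policies are given in [1] and [19]. Condition (1.1) forces $R_n$ to have a limit almost surely.

For payoffs that oscillate, the closest results known to us concern the upper or lower limit of the daily payoff on a countable state space. Hill [11] treated finite state spaces. Kiefer, Mayr, Shirmohammadi and Totzke [12] showed that, for visiting a set infinitely often, Markov policies are inadequate and one-bit policies are adequate. Sudderth [18] and Mayr and Munday [13] treated real daily payoffs. In particular, [13] shows that Markov policies are adequate for the lower limit. For accumulated returns, Mayr and Munday [14] studied the probability that $\liminf R_n\ge0$. For that criterion a policy must in general keep track of $R_n$.

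Our purpose is to extend Strauch's theorem to all states of $S_0$, thereby moving the positive part in (1.1) outside the sum and dropping convergence. The main result (Section 7) is that, for every $p$ and every $\epsilon>0$, there is a policy $\sigma$, Markov in the lower case and one-bit in the upper case, such that

$$I(\sigma)(s)\ge v^*(s)-\epsilon\,(1+b(s))\quad\text{for }p\text{-almost every }s\in S_0 .$$

Thus $(p,\epsilon)$-optimal policies of these kinds exist if $p(S_0)=1$ and $b$ is bounded. Strauch's negative case is the instance $r\le0$, where $S_0=S$ and $b=0$. We also show that a policy of the same kind is exactly optimal at almost every state of $S_0$ where some policy is optimal.

The result is sharp in three respects (Section 8):

- In the lower case, the error cannot be replaced by any function of $b$ that is $o(b)$.
- In the upper case, the bit cannot be dropped, by the example of [12].
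- The condition $s\in S_0$ cannot be weakened to finiteness of the supremum of those expected returns that exist.

Our method differs from Strauch's at the first step. He replaces a policy by a random Markov policy with the same distribution at each stage, and this can destroy an oscillating return. We instead attach to a good policy a non-negative supermartingale that accounts for all the ways in which return can be lost. At each state we then imitate a history on which this supermartingale is nearly smallest. Several other ingredients are borrowed. The division of the loss into a daily part and a part at infinity goes back to Dubins and Savage [6]. Recording success within a block of stages by one bit is the idea of [12]. The successive freezing of actions in Section 7 is Ornstein's device [15], used in Borel spaces by Frid [9].

The letters L and U attached to a result show whether it is asserted for the lower case, the upper case, or both.

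**2. Definitions and notation.** As in [17], $XY$ is a cartesian product, $P(X)$ is the Borel set of probabilities on $X$, and $pw$ is the integral of $w$ with respect to $p$. *Measurable* means Borel measurable. *Absolutely measurable* means measurable for the completion of every probability. We use two selection theorems for a Borel set $B\subset XY$.

(S1) The projection of $B$ on $X$ is absolutely measurable. For each $p\in P(X)$ there is a measurable $\gamma$ with $(x,\gamma(x))\in B$ for $p$-almost every $x$ in that projection. (See [1], Chapter 7, in particular Proposition 7.49.)

(S2) If $\lambda$ is a regular conditional probability on $Y$ given $X$, there is a measurable $\gamma$ with $(x,\gamma(x))\in B$ for every $x$ such that $\lambda(B_x\mid x)>0$. (See [4], or apply Lemma 2.1 of [17] to the indicator of $B$.)

We shall need to restrict the actions. We therefore allow a problem to include a Borel set $C\subset SA$ of *admissible* pairs, containing the graph of some measurable function, and we require all policies to respect it. Strauch's model has $C=SA$.

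Let $\Omega=SASA\cdots$ be the space of plays. Let $\mathcal F_n$ consist of the absolutely measurable events determined by $(s_1,a_1,\dots,s_n)$, and $\mathcal G_n$ of those determined by $(s_1,a_1,\dots,s_n,a_n)$. Stopping times refer to $(\mathcal F_n)$ and may be infinite. As usual, $\mathcal F_\tau$ contains all events included in $\{\tau=\infty\}$. Two probabilities that agree on $\mathcal F_\tau$ differ on any event by at most the probability of $\{\tau<\infty\}$. In both cases,

$$\rho=R_n+\rho(s_n,a_n,s_{n+1},\dots).$$

Call $P\in P(\Omega)$ *strategic* if, for each $n$, $(s_n,a_n)\in C$ almost surely and $q(\cdot\mid s_n,a_n)$ is a conditional distribution of $s_{n+1}$ given $\mathcal G_n$. Factoring $P$ shows that the strategic probabilities are exactly the laws $P^\pi_p$ generated by an initial distribution $p$ and a policy $\pi$. Let $\Gamma_s$ be the set of those with $s_1=s$ almost surely. The set $\Gamma=\{(s,\nu):\nu\in\Gamma_s\}$ is Borel by Lemma 7.2 of [17], since admissibility adds only a Borel condition.

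Being strategic amounts to countably many linear identities between integrals of bounded functions. This gives the following standard facts.

(i) Countable mixtures and total variation limits of strategic probabilities are strategic.

(ii) If $P$ is strategic, then almost surely on $\{\tau<\infty\}$ the conditional law of $(s_\tau,a_\tau,\dots)$ given $\mathcal F_\tau$ lies in $\Gamma_{s_\tau}$. Likewise, the conditional law of $(s_n,a_n,\dots)$ given $\mathcal G_n$ lies in $\Gamma_{s_n}$.

(iii) Replacing the conditional laws at $\tau$ by any measurable choice of elements of $\Gamma_{s_\tau}$ gives a strategic probability that agrees with $P$ on $\mathcal F_\tau$. We call this *switching at $\tau$*.

**3. The optimal return.** For real $x$, put

$$u(s,x)=\sup_\pi E^\pi_s(x+\rho)^+,\qquad u(s)=u(s,0).$$

Then $u(s,x)\downarrow b(s)$ as $x\downarrow-\infty$. We set $v^*=b=+\infty$ off $S_0$.

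LEMMA 3.1. *L, U. The functions $u$, $b$ and $v^*$ are absolutely measurable, and $S_0=\{s:u(s)<\infty\}$.*

PROOF. We argue as in Theorem 7.1 of [17]. The set $\{(s,x):u(s,x)>\lambda\}$ is the projection of a Borel set. So is $\{v^*>\lambda\}$: use the pairs $(s,\nu)\in\Gamma$ with $\nu\rho^+=\infty$ or $\nu\rho>\lambda$. Measurability now follows from (S1).

If $u(s)=\infty$, choose $\nu_k\in\Gamma_s$ with $\nu_k\rho^+\ge2^k$. The mixture $\sum2^{-k}\nu_k$ shows that $s\notin S_0$. The converse is clear. □

LEMMA 3.2. *L, U. Let $s\in S_0$ and $P\in\Gamma_s$, and let $\tau$ be a stopping time.*

(a) *$E[u(s_\tau,x+R_\tau);\tau<\infty]\le u(s,x)$. In particular, the play stays in $S_0$ almost surely.*

(b) *$E[b(s_\tau);\tau<\infty]\le b(s)$.*

(c) *$v^*(s)=\sup_a\int[r(s,a,t)+v^*(t)]\,dq(t\mid s,a)$, where $a$ runs over the admissible actions.*

PROOF. By (S1), we can switch at $\tau$ so that the conditional expectation of $(x+\rho)^+$ is at least $\min\{N,u(s_\tau,x+R_\tau)\}-1/N$. Taking expectations and letting $N\to\infty$ gives (a). Since $b(t)\le u(t,y)$ for all $y$, letting $x\to-\infty$ gives (b).

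In (c), the integrand is at most $u(t,r(s,a,t))$, so its positive part is integrable by (a). Using $a$ and then switching to nearly optimal continuations shows that $v^*(s)$ is at least each integral. The reverse inequality follows from (ii) with $\tau=2$. □

Call $p\in P(S)$ *tame* if $u$ and $|v^*|$ are $p$-integrable. If $v^*$ is finite on a set of positive $p$-measure, then the restriction of $p$ to $\{|v^*|<\infty\}$ has the same null sets as a tame probability. To see this, multiply it by $1/(1+u+|v^*|)$ and normalize.

Put $M_n=R_n+v^*(s_n)$. When $\rho$ is integrable, define the *regret*

$$Z_n=M_n-E[\rho\mid\mathcal G_n].$$

LEMMA 3.3. *L, U. Let $P$ be strategic with tame initial distribution, and suppose $E\rho>-\infty$. Then $M_n$ and $Z_n$ are integrable supermartingales for $(\mathcal G_n)$, $Z_n\ge0$, and $M_n$ has a finite limit almost surely.*

PROOF. Tameness gives $E\rho^+<\infty$, so $\rho$ is integrable. By (ii),

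$$E[\rho\mid\mathcal G_n]\le M_n\le u(s_n,R_n).$$

Hence $Z_n\ge0$, and $M_n$ is integrable by Lemma 3.2(a). Lemma 3.2(c) gives the supermartingale inequality. Finally, both $Z_n$ and $E[\rho\mid\mathcal G_n]$ have finite limits. □

For an arbitrary nearly optimal policy, $(M_n)$ need not be uniformly integrable. Repeated switching corrects this.

LEMMA 3.4. *L, U. For tame $p$ and $\epsilon>0$, there is a strategic $P$ with initial distribution $p$ such that $E\rho\ge pv^*-\epsilon$ and $(M_n)$ is uniformly integrable.*

PROOF. Put $\epsilon_i=\epsilon2^{-i}$ and $\tau_0=1$, and let $P^0$ be any strategic probability with initial distribution $p$. Obtain $P^i$ from $P^{i-1}$ by switching at $\tau_{i-1}$ to continuations within $\epsilon_i$ of optimal. Inductively,

$$E^i\rho\ge pv^*-\epsilon_1-\dots-\epsilon_i,$$

so Lemma 3.3 applies to $P^i$. Let $\tau_i=\inf\{n:M_n>K_i\}$, where the constants $K_i$ increase and are so large that

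$$E^i[1+|\rho|;\tau_i<\infty]\le\epsilon_i .$$

If $Z^i$ is the regret under $P^i$, optional sampling gives

$$E^i[Z^i_{\tau_i};\tau_i<\infty]\le E^i[Z^i_{\tau_{i-1}};\tau_{i-1}<\infty]\le\epsilon_i .$$

Therefore

$$E^i[M_{\tau_i};\tau_i<\infty]\le2\epsilon_i. \tag{3.1}$$

The probabilities $P^j$, $j\ge i$, agree on $\mathcal F_{\tau_i}$, and $P^i(\tau_i<\infty)\le\epsilon_i$. So they converge in total variation to a strategic $P$ that agrees with $P^i$ on $\mathcal F_{\tau_i}$. Under $P$,

$$E[\rho;\tau_i=\infty]\ge E^i\rho-\epsilon_i\ge pv^*-\epsilon .$$

Since $E\rho^+<\infty$, letting $i\to\infty$ gives $E\rho\ge pv^*-\epsilon$.

Let $Z$ be the regret under $P$. By (3.1),

$$\sup_nE[Z_n;\tau_i\le n]\le E[Z_{\tau_i};\tau_i<\infty]\le2\epsilon_i+E[|\rho|;\tau_i<\infty],$$

and the right side tends to zero. On $\{\tau_i>n\}$ we have $Z_n\le K_i+E[|\rho|\mid\mathcal G_n]$. Hence $(Z_n)$ is uniformly integrable, and so is $(M_n)$. □

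**4. Forgetting the past.** Theorem 4.1 of [17] replaces $\pi$ by the random Markov policy that draws $a_n$ from its conditional distribution given $s_n$. In our setting this replacement can lose return.

EXAMPLE 4.1. Let $S=A=\{0,1\}$ and $r(s,a,t)=t-s$, and consider the lower case. From state 1 we move to the state named by the action, and from state 0 we move to 1. Start at 1. Draw a positive integer $T$ with infinite mean, use action 0 at stages $1,3,\dots,2T-1$, and use action 1 otherwise. Then $\rho=0$.

The associated random Markov policy uses action 0 at stage $2k-1$ with probability $P(T\ge k)$, independently for different $k$. It visits state 0 infinitely often, and so $\rho=-1$ almost surely.

The following lemma preserves a supermartingale inequality in place of the distributions at each stage. It does not involve $r$.

LEMMA 4.1. *Let $P$ be strategic. Let $k_n(s,a,y)\in[0,\infty]$ be measurable and non-increasing in $y\in[0,\infty)$. Suppose $Y_n$ is finite, non-negative and $\mathcal G_n$-measurable, and that for all $n$*

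$$Y_n\ge k_n(s_n,a_n,Y_n)+E[Y_{n+1}\mid\mathcal G_n]\quad\text{almost surely}. \tag{4.1}$$

*Then for each $\eta>0$ there are a Markov policy $(f_1,f_2,\dots)$ and measurable functions $w_n:S\to[0,\infty]$ such that $w_1(s_1)\le Y_1+\eta$ almost surely and, for every $s$ with $w_n(s)<\infty$,*

$$w_n(s)\ge k_n(s,f_n(s),w_n(s))+\int w_{n+1}(t)\,dq(t\mid s,f_n(s)). \tag{4.2}$$

PROOF. Let $\lambda_n(\cdot\mid s)$ be a regular conditional distribution of $(a_n,Y_n)$ given $s_n=s$, and put

$$\ell_n^0(s)=\inf\{y\ge0:\lambda_n(A\times[0,y]\mid s)>0\}.$$

This function is finite and measurable, and $Y_n\ge\ell^0_n(s_n)$ almost surely.

The new policy may lead into sets that are null for $P$, so we first remove the exceptional states. Put $\ell_n^{i+1}(s)=\ell^i_n(s)$ if $\lambda_n(\cdot\mid s)$-almost every $(a,y)$ satisfies

$$(s,a)\in C,\qquad y\ge k_n(s,a,y)+\int\ell^i_{n+1}(t)\,dq(t\mid s,a), \tag{4.3}$$

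and put $\ell_n^{i+1}(s)=\infty$ otherwise. These functions are measurable.

We claim that $\ell_n^i(s_n)=\ell^0_n(s_n)$ almost surely for all $n$ and $i$. If this holds for $i$, then the integral in (4.3), evaluated at $(s_n,a_n)$, is at most $E[Y_{n+1}\mid\mathcal G_n]$. So (4.1) gives the claim for $i+1$.

Let $\ell_n^\infty$ be the increasing limit of the $\ell^i_n$. Suppose $\ell_n^\infty(s)<\infty$. Then $\ell^\infty_n(s)=\ell^0_n(s)$. By monotone convergence, (4.3) holds with $i=\infty$ for almost every $(a,y)$. The pairs that also satisfy $y\le\ell_n^0(s)+\eta2^{-n}$ have positive $\lambda_n(\cdot\mid s)$-measure. By (S2), we may choose such a pair $(f_n(s),y_n(s))$ measurably. Where $\ell_n^\infty=\infty$, let $f_n$ be any admissible measurable function.

Set $w_n=\ell_n^\infty+\eta2^{1-n}$. Where this is finite,

$$w_n(s)\ge y_n(s)+\eta2^{-n}\ge k_n(s,f_n(s),y_n(s))+\int w_{n+1}(t)\,dq(t\mid s,f_n(s)).$$

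Since $k_n$ is non-increasing in $y$, (4.2) follows. Also $w_1(s_1)=\ell_1^0(s_1)+\eta\le Y_1+\eta$ almost surely. □

**5. Markov policies are enough in the lower case.** We have $\rho=\liminf(M_n-v^*(s_n))$, so a policy can lose return in three ways. The process $M_n$ can drift downward, it can lose expectation in the passage to the limit, or $v^*(s_n)$ can have a positive upper limit. We shall put all three into the form (4.1). For the second we need a truncated square function estimate, of a kind familiar from [5]. Write

$$\psi_K(x)=\min(|x|,x^2/K).$$

LEMMA 5.1. *Let $(M_n)$ be a uniformly integrable supermartingale with increments $d_n=M_{n+1}-M_n$, and let $\kappa=\inf\{n:|M_n|>K\}$. As $K\to\infty$,*

$$K\,P(\kappa<\infty)\to0\qquad\text{and}\qquad E\sum_{n<\kappa}\psi_K(d_n)\to0 .$$

PROOF. Let $-c_n\le0$ be the conditional mean of $d_n$. Then $E\sum c_n<\infty$, and $M_n+\sum_{m<n}c_m$ is a uniformly integrable martingale. Hence the variables $M_T1_{\{T<\infty\}}$, as $T$ runs over all stopping times, are uniformly integrable. Since $|M_\kappa|>K$ on $\{\kappa<\infty\}$, the first assertion follows.

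Let $\Phi(x)=x^2/K$ for $|x|\le2K$, and $\Phi(x)=4|x|-4K$ otherwise. Then $\Phi$ is convex and $0\le\Phi\le4\psi_K$. For $|x|\le K$,

$$\Phi(x+d)-\Phi(x)-2xd/K\ge\psi_K(d),$$

because the left side is convex in $d$ and equals $d^2/K$ for $|d|\le K$. Sum this with $x=M_n$ and $d=d_n$ over $n<\kappa\wedge N$, take expectations, and let $N\to\infty$. We obtain

$$E\sum_{n<\kappa}\psi_K(d_n)\le4\sup_TE\psi_K(M_T)+2E\sum_nc_n\min(1,|M_n|/K),$$

where $T$ runs over bounded stopping times. The first term tends to zero by uniform integrability, and the second by dominated convergence. □

THEOREM 5.1. *L. Let $p$ be tame.*

(a) *For each $\epsilon>0$ there is a Markov policy $\sigma$ with $pI(\sigma)\ge pv^*-\epsilon$.*

(b) *If $pI(\pi)=pv^*$ for some policy $\pi$, then the same holds for some Markov policy.*

PROOF. We prove (a) with $4\epsilon$ in place of $\epsilon$. Take $P$ from Lemma 3.4, so that $EZ_1\le\epsilon$. Let $v$ be a real-valued measurable function with $v(s_n)=v^*(s_n)$ for all $n$, $P$-almost surely. Put

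$$d(s,a,t)=r(s,a,t)+v(t)-v(s).$$

Let $c(s,a)=-\int d(s,a,t)\,dq(t\mid s,a)$ if the integral converges absolutely and is non-positive, and let $c(s,a)=\infty$ otherwise. Under $P$,

$$c(s_n,a_n)=Z_n-E[Z_{n+1}\mid\mathcal G_n].$$

*Construction of the supermartingale.* By Lemma 5.1 we can choose $0<K_1<K_2<\cdots$ such that, with

$$\kappa_j=\inf\{n:|M_n|>K_j\},\qquad g_j(s,a)=\int\psi_{K_j}(d(s,a,t))\,dq(t\mid s,a),$$

we have

$$jK_jP(\kappa_j<\infty)+E\sum_{n<\kappa_j}g_j(s_n,a_n)\le\epsilon2^{-j}.$$

Next, $v(s_n)-Z_n=E[\rho\mid\mathcal G_n]-R_n$. Since $E[\rho\mid\mathcal G_n]\to\rho=\liminf R_n$, this has upper limit zero almost surely. So we can choose integers $N_j$ such that the events

$$B_j=\{v(s_n)>Z_n+1/j\text{ for some }n\ge N_j\}$$

satisfy $jP(B_j)\le\epsilon2^{-j}$. Define

$$Y_n=Z_n+E\Big[\sum_j\Big(j1_{B_j}+jK_j1_{\{\kappa_j<\infty\}}+\sum_{n\le m<\kappa_j}g_j(s_m,a_m)\Big)\ \Big|\ \mathcal G_n\Big].$$

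Then $EY_1\le3\epsilon$, and

$$Y_n-E[Y_{n+1}\mid\mathcal G_n]=c(s_n,a_n)+\sum_{j:\ \kappa_j>n}g_j(s_n,a_n). \tag{5.1}$$

Put $k_n(s,a,y)=\infty$ if

$$y<\min(j,\ v(s)-1/j)\quad\text{for some }j\text{ with }N_j\le n, \tag{5.2}$$

and otherwise put

$$k_n(s,a,y)=c(s,a)+\sum_{j:\ y<jK_j}g_j(s,a).$$

This function is measurable and non-increasing in $y$.

We check (4.1). If $\kappa_j\le n$, then $Y_n\ge jK_j$. So every $j$ with $Y_n<jK_j$ appears in the sum in (5.1). For $n\ge N_j$, the event $\{Y_n<v(s_n)-1/j\}$ belongs to $\mathcal G_n$ and is contained in $B_j$, so $Y_n\ge j$ on it. Thus $(s_n,Y_n)$ almost surely does not satisfy (5.2), and (4.1) holds.

Let $\sigma$ and $w_n$ be given by Lemma 4.1 with $\eta=\epsilon$. Then $pw_1\le4\epsilon$.

*The return of $\sigma$.* Fix $s\in S_0$ with $w_1(s)<\infty$. For the rest of the proof of (a), probabilities and expectations refer to $P_s^\sigma$. Write $W_n=w_n(s_n)$ and $c_n=c(s_n,a_n)$. By (4.2), $W_n$ is a non-negative supermartingale, and its limit satisfies

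$$E\Big[W_\infty+\sum_nk_n(s_n,a_n,W_n)\Big]\le w_1(s). \tag{5.3}$$

In particular, almost surely no $(s_n,W_n)$ satisfies (5.2). Thus $v(s_n)\le W_n+1/j$ whenever $j>\sup_mW_m$ and $n\ge N_j$. It follows that

$$\xi:=(\limsup v(s_n))^+\le W_\infty .$$

We shall prove that

$$I(\sigma)(s)\ge v(s)-E\Big[\xi+\sum_nc_n\Big]. \tag{5.4}$$

Let $T_j=\inf\{n:W_n\ge jK_j\}$ and $\gamma_j=E\sum_{n<T_j}g_j(s_n,a_n)$. The maximal inequality and (5.3) give

$$P_s^\sigma(T_j<\infty)\le\frac{w_1(s)}{jK_j},\qquad\sum_j\gamma_j\le w_1(s).$$

Fix $j$. Let $\varphi(x)$ equal $x$ for $x\le0$, equal $x-x^2/(2K_j)$ for $0\le x\le K_j$, and equal $K_j/2$ for $x\ge K_j$. Then $\varphi(x)\le\min(x,K_j/2)$. Its derivative takes values in $[0,1]$ and has Lipschitz constant $1/K_j$, so

$$\varphi(x+d)\ge\varphi(x)+\varphi'(x)d-\psi_{K_j}(d).$$

The process $V_n=R_n+v(s_n)-v(s)$ starts at zero and has increments $d(s_n,a_n,s_{n+1})$. These are integrable on $\{n<T_j\}$, because $|d|\le K_j+\psi_{K_j}(d)$. Consequently

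$$\varphi(V_{n\wedge T_j})+\sum_{m<n\wedge T_j}\big(c_m+g_j(s_m,a_m)\big)$$

is a submartingale starting at zero, and it is bounded above by an integrable variable. It converges almost surely, and by Fatou's lemma its limit has non-negative expectation. Hence $\Lambda=\lim_n\varphi(V_{n\wedge T_j})$ exists and

$$E\Lambda\ge-E\sum_nc_n-\gamma_j .$$

On $\{T_j=\infty\}$ we have $\rho-v(s)+\xi\ge\liminf V_n\ge\Lambda$. On $\{T_j<\infty\}$ we have $\Lambda\le K_j/2$. Therefore

$$E[\rho-v(s)+\xi;\ T_j=\infty]\ge-E\sum_nc_n-\gamma_j-\frac{w_1(s)}{2j}.$$

The events $\{T_j=\infty\}$ increase to an event of probability one. Also $\rho^+$ is integrable, since $s\in S_0$. Letting $j\to\infty$ proves (5.4).

By (5.3) and (5.4), $I(\sigma)\ge v^*-w_1$ almost everywhere for $p$. Integrating gives (a).

For (b), take $P=P_p^\pi$. Then $Z_n=0$ for all $n$, so $(M_n)$ is uniformly integrable. Repeat the construction with $\epsilon=1$, and put $k_n(s,a,y)=\infty$ in two further situations:

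- when $c(s,a)>0$;
- when $y<j$ and $v(s)>1/j$ for some $j$ with $N_j\le n$.

Both have probability zero under $P$ at $(s_n,a_n,Y_n)$, the second by the argument used for (5.2). So Lemma 4.1 still applies. For the resulting $\sigma$ and $p$-almost every $s$, (5.3) forces $c_n=0$ for all $n$ and $\xi=0$. Then (5.4) gives $I(\sigma)(s)\ge v^*(s)$. □

**6. Reduction of the upper case to the lower.** We divide time into blocks and mark one stage in each. Between marks the player holds a large loan, so that only the marked stages affect the lower limit.

LEMMA 6.1. *U. Let $p$ be tame and $pI(\pi)>-\infty$. There is a problem in the lower case, whose state space contains a copy of $S$, with the following properties. Primes refer to this problem.*

(a) *If $s\in S_0$, then $s\in S_0'$, $v^{*\prime}(s)\le v^*(s)$ and $b'(s)\le b(s)$.*

(b) *For each Markov $\sigma'$ there is a one-bit policy $\sigma$ with $I(\sigma)\ge I'(\sigma')$ on $S_0$.*

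(c) *There is a policy $\pi'$ with $I'(\pi')=I(\pi)$ almost everywhere for $p$.*

PROOF. Under $P_p^\pi$, let $X_n$ be a measurable version of $E[\rho\mid\mathcal F_n]$. Then $X_n\to\rho=\limsup R_n$ almost surely. We can therefore divide the stages into consecutive finite blocks so that, with probability at least $1-2^{-j}$, the $j$th block contains an $n$ with

$$R_n\ge X_n-1/j. \tag{6.1}$$

By the Borel–Cantelli lemma, we can also choose constants $\theta_n$, with $\theta_1=0$, such that $R_n+\theta_n\to\infty$ almost surely.

In the new problem each stage is split in two. The first half starts in a state $(n,s,i)$, where $i\in\{0,1\}$ records whether the current block already has a mark. The player chooses $e\in\{0,1\}$, and $e=1$ marks stage $n$. He must choose $e=0$ if $i=1$. He must choose $e=1$ if $i=0$ and $n$ ends its block. He receives $-e\theta_n$ and moves to $(n,s,i,e)$.

There he chooses an action $a$ admissible at $s$, and $t$ is drawn from $q(\cdot\mid s,a)$. He receives

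$$r(s,a,t)+e\theta_n+\theta_{n+1}-\theta_n$$

and moves to $(n+1,t,i')$. Here $i'=0$ if $n$ ends its block, and $i'=i+e$ otherwise. We identify $s$ with $(1,s,0)$.

Starting from such a state, the successive accumulated returns are $R_n+\theta_n$ and $R_n+(1-e_n)\theta_n$. Infinitely many stages are marked, so their lower limit $\rho'$ is at most $\limsup R_n=\rho$. Under any policy of the new problem, the law of $(s_1,a_1,s_2,\dots)$ is strategic for the old problem. This proves (a).

Under a Markov policy, $e_n$, $a_n$ and $i_{n+1}$ are measurable functions of $(n,s_n,i_n)$. This proves (b).

For (c), choose the actions by $\pi$. In each block, mark the first stage satisfying (6.1), or the last stage if there is none. Almost surely all but finitely many marked stages satisfy (6.1), and $R_n+\theta_n\to\infty$. Hence $\rho'=\rho$ almost surely. □

**7. Optimality.** We can now prove the main theorem.

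THEOREM 7.1. *L, U. Let $p\in P(S)$. In each of the following statements, $\sigma$ can be taken to be Markov in the lower case and one-bit in the upper case.*

(a) *For each $\epsilon>0$ there is a $\sigma$ such that*

$$I(\sigma)(s)\ge v^*(s)-\epsilon(1+b(s))\quad\text{for }p\text{-almost every }s\in S_0.$$

(b) *There is a $\sigma$ that is optimal at $p$-almost every $s\in S_0$ at which some policy is optimal.*

(c) *If $pu<\infty$, then for every policy $\pi$ there is a $\sigma$ with $pI(\sigma)\ge pI(\pi)$.*

PROOF. Every policy is optimal where $v^*=-\infty$, and (a) and (b) depend only on the null sets of $p$. In proving them we may therefore assume that $p$ is tame.

*Part (a) in the lower case.* Adjoin to the state a clock that advances by one at each stage and starts at 1 under $p$. This does not change $u$, $b$ or $v^*$. From clock reading 1, a Markov policy $(f_n)$ of the enlarged problem acts like the stationary policy defined by $f(n,s)=f_n(n,s)$. Such a stationary policy is in turn a Markov policy of the original problem. So it suffices to find a stationary policy $f^{(\infty)}$ in the enlarged problem, and there we may take the policies of Theorem 5.1 to be stationary. We keep the old notation for the enlarged problem.

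Put $h=1+b$ and $\delta_k=\epsilon2^{-k}$. We construct admissible sets $C=C_0\supset C_1\supset\cdots$ whose optimal returns $v_k$ satisfy

$$v_k\ge v_{k-1}-\delta_kh\quad\text{on }S_0. \tag{7.1}$$

Throughout, $S_0$, $u$, $b$ and $h$ refer to $C$.

Suppose $C_{k-1}$ has been constructed. Since $v^*-\epsilon h\le v_{k-1}\le v^*$ and $h\le1+u$, the distribution $p$ is tame for $C_{k-1}$. Theorem 5.1 gives a function $f_k$, admissible for $C_{k-1}$, such that $J_k=I(f_k^{(\infty)})$ satisfies

$$p(v_{k-1}-J_k)\le2^{-k}\delta_k. \tag{7.2}$$

The set

$$G_k=\{s\in S_0:J_k(s)\ge v_{k-1}(s)-\delta_kh(s)\}$$

is absolutely measurable. Choose a Borel set $D_k\subset G_k$ such that, under $p$ and $f_k^{(\infty)}$, the play almost surely never visits $G_k\setminus D_k$. Freeze the action on $D_k$ by putting

$$C_k=\{(s,a)\in C_{k-1}:s\notin D_k\text{ or }a=f_k(s)\}.$$

This set contains the graph of $f_k$.

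To prove (7.1), start at $s\in S_0$ with any policy for $C_{k-1}$ that has finite return. Switch to $f_k^{(\infty)}$ at the first entrance time $\tau$ to $D_k$. The resulting law is strategic for $C_k$. By (ii) and the definition of $G_k$, the switch loses at most $\delta_kE[h(s_\tau);\tau<\infty]$. By Lemma 3.2(b), this is at most $\delta_kh(s)$.

For $m\ge k$ we have $f_m=f_k$ on $D_k$. We may therefore define a measurable $f$ by $f=f_k$ on $D_k$, and $f=f_1$ off $\bigcup D_k$.

By (7.2) and the choice of the sets $D_k$, $p$-almost every $s\in S_0$ has the following properties:

- every $J_k(s)$ is finite;
- $\alpha_k:=(v_{k-1}(s)-J_k(s))/\delta_k$ tends to zero;
- for every $k$, the play from $s$ under $f_k^{(\infty)}$ almost surely avoids $G_k\setminus D_k$.

Fix such an $s$. Let $Q_k$ and $Q$ be the laws from $s$ under $f_k^{(\infty)}$ and $f^{(\infty)}$, and let $\tau_k=\inf\{n:s_n\notin D_k\}$. The laws $Q$ and $Q_m$, $m\ge k$, all agree on $\mathcal F_{\tau_k}$.

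Under $Q_k$, the regret for the problem $C_{k-1}$ is $v_{k-1}(s_n)-J_k(s_n)$. By Lemma 3.3 it is a non-negative supermartingale. If $\tau_k<\infty$, then almost surely $s_{\tau_k}\in S_0\setminus G_k$, so the regret at that time exceeds $\delta_kh(s_{\tau_k})$. Hence

$$E^Q[h(s_{\tau_k});\tau_k<\infty]\le\alpha_k. \tag{7.3}$$

Since $h\ge1$, it follows that $Q_m\to Q$ in total variation. Truncating from below and using monotone convergence, we obtain for every real $K$

$$\limsup_mE^{Q_m}\min(\rho,K)\le E^Q\min(\rho,K).$$

For $m\ge k$, conditioning at $\tau_k$ gives

$$E^{Q_m}(\rho-K)^+\le E^Q(\rho-K)^++E^Q[u(s_{\tau_k},R_{\tau_k}-K);\tau_k<\infty].$$

Adding the last two inequalities,

$$\limsup_mJ_m(s)\le I(f^{(\infty)})(s)+E^Q[u(s_{\tau_k},R_{\tau_k}-K);\tau_k<\infty].$$

Let $K\to\infty$. By Lemma 3.2(a) and dominated convergence, the last term tends to $E^Q[b(s_{\tau_k});\tau_k<\infty]$, which is at most $\alpha_k$ by (7.3). Now let $k\to\infty$. Since $J_m(s)=v_{m-1}(s)-\alpha_m\delta_m$, (7.1) gives

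$$I(f^{(\infty)})(s)\ge\limsup_mJ_m(s)\ge v^*(s)-\epsilon h(s).$$

*Part (a) in the upper case.* By (S1), there is a policy $\pi$ with $I(\pi)\ge v^*-\epsilon/2$ almost everywhere. Form the problem of Lemma 6.1, and apply to it the result just proved, with $\epsilon/2$. This gives a one-bit $\sigma$ such that, almost everywhere,

$$I(\sigma)\ge v^{*\prime}-\tfrac\epsilon2(1+b')\ge I(\pi)-\tfrac\epsilon2(1+b)\ge v^*-\epsilon(1+b).$$

*Part (b).* Let $v$ be a real-valued measurable function equal to $v^*$ almost everywhere. Apply (S1) to the Borel set

$$\{(s,\nu)\in\Gamma:\nu|\rho|<\infty,\ \nu\rho=v(s)\}.$$

Up to a null set, its projection $O$ is the set of states at which an optimal policy exists. The selection gives a single policy $\pi$ that is optimal at almost every point of $O$. If $p(O)=0$, there is nothing to prove. Otherwise condition $p$ on $O$. It remains tame, and now $pI(\pi)=pv^*$.

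In the lower case, Theorem 5.1(b) finishes the proof. In the upper case, parts (a) and (c) of Lemma 6.1 give $I'(\pi')=v^{*\prime}=v^*$ almost everywhere. We apply the lower case to the new problem and then use Lemma 6.1(b).

*Part (c).* We may assume $pI(\pi)>-\infty$. If $pI(\pi)=pv^*$, use (b). Otherwise use (a), with $\epsilon$ so small that $\epsilon(1+pb)\le pv^*-pI(\pi)$. This is possible because $pb\le pu<\infty$. □

COROLLARY 7.1. *L, U. Suppose $p(S_0)=1$ and $b$ is bounded off a $p$-null set. Then for every $\epsilon>0$ there is a $(p,\epsilon)$-optimal policy which is Markov in the lower case and one-bit in the upper case.*

The hypothesis holds if $\sup_\pi E_s^\pi\rho^+$ is bounded in $s$. It also holds if, for each $s$ separately, $\rho^+$ is uniformly integrable over policies.

COROLLARY 7.2. *Let $g$ be a real-valued measurable function on $S$ that is bounded above, and let $r_0\le0$ be a real-valued measurable function on $SAS$. For every $p$ and $\epsilon>0$, the payoff*

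$$\sum_nr_0(s_n,a_n,s_{n+1})+\liminf_ng(s_n)$$

*has a $(p,\epsilon)$-optimal Markov policy. With $\limsup$ in place of $\liminf$, it has a $(p,\epsilon)$-optimal one-bit policy.*

PROOF. Take $r(s,a,t)=r_0(s,a,t)+g(t)-g(s)$. The payoff is then $\rho+g(s_1)$. It is bounded above, so $S_0=S$ and $b=0$. □

**8. Examples and comments.** Our first example shows that, in the lower case, the error in Theorem 7.1(a) must be allowed to grow linearly with $b$. It is a doubling example of Blackwell [3], with delays added.

EXAMPLE 8.1. Let $\chi\ge0$ satisfy $\chi(x)/x\to0$ as $x\to\infty$. Choose $i_0$ so that $\chi(2^i)+1\le2^i$ for $i\ge i_0$. The states are a terminal state and the pairs of integers $(m,i)$ with $m\ge0$ and $i\ge i_0$.

If $m>0$, we move from $(m,i)$ to $(m-1,i)$. At $(0,i)$ we may stop, receiving $2^i-\chi(2^i)-1$ and moving to the terminal state. Or we may continue, moving to $(0,i+1)$ or to the terminal state with equal probabilities. All other returns are zero.

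No policy earns more than $2^i$ from $(m,i)$. Stopping at a distant level shows that $v^*(m,i)=b(m,i)=2^i$.

A Markov policy that never stops earns zero, which is less than $v^*-\chi(b)$ at every pair. A Markov policy that stops at $(0,i)$ at stage $n$ earns $v^*-\chi(b)-1$ from $(n-1,i)$. Thus, if $p$ charges every state, no Markov policy satisfies $I(\sigma)\ge v^*-\chi(b)$ almost everywhere.

EXAMPLE 8.2. Theorem 3 of [12] gives a countable problem, an initial state, and a set $B$ of states with the following property. The probability of visiting $B$ infinitely often has supremum 1 over all policies, but is zero under every random Markov policy. Put $r(s,a,t)=1_B(t)-1_B(s)$. Then $|\rho|\le1$, and in the upper case every random Markov policy falls short of $v^*$ by 1 at the initial state. So the bit in Theorem 7.1(a) is needed.

One might hope to ignore the policies whose expected return is undefined, and to assume only that the other policies have a finite optimal return. The next example shows that this is not enough, even when almost every play has only finitely many non-zero returns.

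EXAMPLE 8.3. *There is a countable problem, with a given initial state, in which every expected return that exists is at most zero, some policy has $E|\rho|<\infty$, and every random Markov policy has $E\rho^-=\infty$.*

By a *game* we mean a finite problem with a given initial state that ends within a bounded number of stages, and whose total return $X$ has $EX\le0$ under every policy. Let $m$ be the minimum of $EX^-$ over Markov policies, and let $o$ be the minimum over all policies. A random Markov policy in a game is a mixture of Markov policies, so it cannot do better than $m$.

We first show that $o/m$ can be made arbitrarily small, with $m>0$. A sure loss of 1 has $o=m=1$. Fix a positive integer $N$ and put $n=16N^2$. Suppose we have a game, scaled so that $m=1$, with $o\ge1/N$. We build a new game from it, using a parameter $0<\eta<1/n$.

A position $y\in\{1,\dots,n\}$ is drawn with probability $\lambda_y$ proportional to $2^{-y}$. At any position $z\ge1$ the player has two choices.

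- He may *bet*, winning or losing 4 with equal probabilities and moving to position $z-1$. Position 0 ends the game.
- He may *leave*. With probability $\eta z$ he then plays the old game with its returns multiplied by $1/\eta$. Otherwise the game ends.

A bet takes two stages, passing through a winning or a losing state. After the initial draw we insert $2(n-y)$ idle stages, so that each position can be occupied at only one stage. The new problem is again a game.

Let $W$ be the total from the bets, $H$ the event that the old game is played, and $X_0$ its unscaled return. Since $|W|\le4n$ and $P(H)\le\eta n$,

$$\big|EX^--EW^--\eta^{-1}E[X_0^-;H]\big|\le8n^2\eta. \tag{8.1}$$

For a fixed number $k\ge1$ of bets, $2\le EW^-\le2\sqrt k$. Put $\mu=\sum y\lambda_y$, so that $1\le\mu\le2$.

A Markov policy fixes a set of positions at which to leave. Let $y'$ be the largest of these not exceeding $y$, or 0 if there is none. By (8.1),

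$$EX^-\ge\sum_y\lambda_y\big(y'+2\cdot1_{\{y'<y\}}\big)-8n^2\eta\ge\mu-8n^2\eta .$$

For the second inequality, group together the positions $y=y'+1,\dots,y'+l$ with the same $y'$, and use

$$\sum_{k=1}^l2^{-k}(2-k)=l2^{-l}\ge0 .$$

A player with memory can bet all the way down if $y=n$. If $y<n$, he can leave at once and play the old game so as to attain $o$. Since $2\sqrt n\le on/2$, he achieves

$$EX^-\le o\mu-\lambda_n(on-2\sqrt n)+8n^2\eta\le o(\mu-n\lambda_n/2)+8n^2\eta .$$

For small $\eta$, the new ratio is therefore at most $o(1-n\lambda_n/5)$. The factor $1-n\lambda_n/5$ is less than 1 and depends only on $N$. So finitely many repetitions bring the ratio below $1/N$.

Now choose and scale games so that the $k$th has $m=2^k$ and $o\le1$. Offer them in succession. An independent coin decides whether the $k$th is played, with probability $2^{-k}$, or skipped. Almost surely only finitely many are played. Put $\beta=\prod_k(1-2^{-k})>0$.

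The event that only the $k$th game is played has probability at least $\beta2^{-k}$. Under a random Markov policy it contributes at least $\beta$ to $E\rho^-$. These events are disjoint, so $E\rho^-=\infty$.

The policy attaining $o$ in each game has $E|X|\le2EX^-\le2$ in each game played. Hence it has $E|\rho|\le2$.

Finally, consider any policy with $E\rho^-<\infty$. Let $V_k$ be its total from the first $k$ offers, so that $EV_k\le0$. Given the history through these offers, the probability that no later game is played is at least $\beta$. Therefore

$$\beta E[V_k^-;V_k^->K]\le E[\rho^-;\rho^->K].$$

Thus $(V_k^-)$ is uniformly integrable, and Fatou's lemma gives $E\rho\le\liminf EV_k\le0$. This completes the example.

Markov policies cannot be replaced by stationary ones in Theorem 7.1. For (a), this is shown by Example 6.1 of [17]. For (b), let the player move from state 0 to any positive integer $i$, paying $1/i$, and then return to 0, recovering $1/i$. In the lower case, letting $i$ tend to infinity earns the optimal return 0, while every stationary policy earns less. Our theorem therefore does not contain the results of [2], [9] and [17] that give stationary policies under discounting or a sign condition.

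Like Strauch's theorem, ours concerns Borel policies and almost every initial state. We do not know whether the bit is needed in Theorem 7.1(b). Sudderth [18] shows that it is not needed for discrete gambling problems that have an optimal strategy at every state.
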